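# Removing Many Detectable Jumps from a Regression Curve: The Minimax Cost of Unknown Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** After the jumps of a regression curve have been counted and located, they are often subtracted in order to recover its continuous part. For a single detectable jump, estimating the location does not slow down estimation of the magnitude. We show that this oracle property can fail, for every procedure, when the number of jumps diverges. Consider $n$ equidistant observations with Gaussian noise, a continuous part with bounded second derivative, and at most $J$ well-separated jumps of magnitude at least $\delta\le1$, where $\delta$ exceeds the detection level by a power of $\log n$. All jumps can then be counted and located consistently. Nevertheless, the minimax rate for the sum of the jumps, and for the continuous part in $L_2$, is
$$J^{3/5}n^{-2/5}+Jn^{-1/2}+J^{5/7}n^{-6/7}\delta^{-8/7},$$
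whereas only the first two terms appear when the locations are known. In this setting the oracle rate is attainable if and only if $\delta\gtrsim n^{-2/5}J^{1/10}$. The lower bound is matched, up to a constant, by an explicit estimator based on order-preserved sample splitting and tuned to the parameters of the class.

**Keywords:** Incidental parameters; Jump regression; Minimax lower bound; Oracle property; Sample splitting.

## 1 Introduction

Level shifts caused by changes of instruments or sites are common in long records, and they have to be removed before the underlying trend can be studied (e.g., Lindau and Venema, 2018). A standard description of such data is the jump regression model
$$Y_i=f(t_i)+\varepsilon_i,\qquad f(t)=f_C(t)+\sum_{j=1}^{J^*}\delta_j^*\,\mathbb I(t>t_j^*),\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}$$
Here $f_C$ is the continuous part, and the number $J^*$, locations $t_j^*$ and magnitudes $\delta_j^*$ of the jumps are unknown. Our targets are $f_C$ and the total shift $T=\sum_j\delta_j^*$.

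Detection and localization of jumps have a large literature, including Müller (1992), Raimondo (1998), Xia and Qiu (2015) and Wu and Zhou (2019). For piecewise constant curves, Verzelen et al. (2023) give optimal results with many jumps; a jump of magnitude $\delta$ is located with error of order $1/(n\delta^2)$. Wang, Zou and Qiu (2022), hereafter WZQ, determine $J^*$ by comparing estimates from the odd and even observations, and allow $J^*$ to diverge. Their consistency theorem uses a bandwidth $h$ with $nh^5/\log n\to0$. It requires jump distances of larger order than $h$ and magnitudes of larger order than $\{\log n/(nh)\}^{1/2}$.

The natural strengthening of such a theorem is an oracle property: under the same conditions, the two components of Model (1) should be estimable as if the locations were given. Results for finitely many jumps support this expectation. Porter and Yu (2015) show that estimating one location does not affect the efficiency of the estimated magnitude. Oudshoorn (1998) shows that finitely many unknown jumps leave even Pinsker's constant for $f$ unchanged. Pein (2021) gives a practical method for fitting the decomposition (1), and Bertanha (2020) studies averages of magnitudes over many *known* locations. We know of no minimax result for the decomposition with a diverging number of detectable jumps at unknown locations.

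We prove that this strengthening is impossible, and we find what replaces it. Suppose that the noise is Gaussian, $f_C''$ is bounded, and there are at most $J$ jumps of magnitude at least $\delta\le 1$. Suppose also that they are at least $\Delta$ apart, where $\min\{J^{-1},(nJ)^{-1/5}\}\lesssim\Delta\le1/(8J)$, and that
$$\delta\ge n^{-2/5}(\log n)^4,\qquad n\Delta\delta^2\ge(\log n)^7. \tag{2}$$
These conditions imply the requirements of WZQ on the minimum distance and magnitude. Define
$$\rho_0=J^{3/5}n^{-2/5}+Jn^{-1/2},\qquad \rho_1=J^{5/7}n^{-6/7}\delta^{-8/7},\qquad \rho=\rho_0+\rho_1 .$$
Then the minimax rate for $T$ and for $f_C$ is $\rho$, while it is $\rho_0$ with known locations. The benchmark $\rho_0$ comes from routine undersmoothing. The contribution of this paper is the term $\rho_1$, which can exceed $\rho_0$ by a power of $n$. It is not caused by missed or spurious jumps, since the lower bound holds when $J^*$ is known and each location is given to within $1/(n\delta^2)$.

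The locations act as incidental parameters in the sense of Neyman and Scott (1948). Polyanskiy and Wu (2021) characterize the minimax risk for separable functionals through a $\chi^2$-modulus, which has to be evaluated separately in each model. Our proofs are direct and borrow the following tools. The lower bound uses the second-moment calculation for Gaussian mixtures (Ingster and Suslina, 2003), with a centering argument familiar from multi-reference alignment (Bandeira et al., 2019). Statistics that are invariant to an unknown shift are also central in that literature. The upper bound uses order-preserved splitting (Zou et al., 2020), products of jump estimates from two subsamples as in WZQ, and the truncation of products due to Smolyak (1963). A related truncation appears in Robins et al. (2008).

Section 2 presents the lower bound, Section 3 the estimator, and Section 4 some limitations. The assumptions are listed in Appendix A and the proofs are in Appendix B.

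## 2 A Lower Bound for All Procedures

Let $\mathcal F=\mathcal F(J,\delta,\Delta)$, with $J\ge1$, be the class of curves in Model (1) satisfying
$$\sup_t|f_C''(t)|\le M,\qquad J^*\le J,\qquad \min_j|\delta_j^*|\ge\delta,\qquad \min_{0\le j\le J^*}(t_{j+1}^*-t_j^*)\ge\Delta,$$
where $t_0^*=0$ and $t^*_{J^*+1}=1$. Three lengths govern the problem:
$$L=\frac1{n\delta^2},\qquad h_0=(nJ)^{-1/5},\qquad h_1=(h_0^5L^2)^{1/7}.$$
The first is the localization error. The second balances the accumulated bias $Jh^2$ of $J$ magnitude estimates against their standard deviation $\{J/(nh)\}^{1/2}$. The third lies between the other two. In this notation, $\rho_0=Jh_0^2+Jn^{-1/2}$ and $\rho_1=Jh_1^2$.

**Theorem 1.** *Suppose that Assumptions A.1–A.3 and A.4(a) hold; the last requires only $n^{-2/5}\le\delta\le1$ and $n\delta^2\ge J$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\widehat T}\sup_{f\in\mathcal F}\Pr\big(|\widehat T-T|\ge c\rho\big)\ge\frac14,\qquad \inf_{\widehat f_C}\sup_{f\in\mathcal F}\Pr\big(\|\widehat f_C-f_C\|_{L_2}\ge c\rho\big)\ge\frac14 .$$
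*These bounds already hold on a subclass in which $J^*=J$, all magnitudes have a common value in $[\delta,2\delta]$, and each $t_j^*$ lies in a known interval of length $L$. If the locations are known exactly, the bounds hold with $\rho_0$ in place of $\rho$.*

The idea is as follows. Enlarge each jump by $a\asymp h^2$, and cancel the enlargement by a smooth ramp of width $h$ centered at the jump. This changes $T$ by $Ja$, but changes $f$ only by a small bump of mean zero at each jump. With known locations, each bump contributes about $na^2h$ to the $\chi^2$-divergence. If the bump moves with a jump whose location is uncertain on the scale $L>h$, Lemma 1 shows that its contribution drops to $na^2h\,(h/L)^2$. The sum over $J$ jumps stays bounded up to $h\asymp h_1$.

## 3 Attaining the Bound by Order-Preserved Splitting

Write $\lambda=\log n$ and $W=130L\lambda$. Let $\mathcal Z^O$ and $\mathcal Z^E$ consist of the observations with odd and even indices. If any formula below is undefined, the final estimates are set to zero.

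### 3.1 Pilot estimates

This step uses only $\mathcal Z^O$. Let $h$ be the smallest multiple of $2/n$ with $h\ge L\lambda^6$. In each block $G_x=(xh,(x+1)h]\subset[0,1]$, let $\bar Y_x^O$ and $c_x^O$ be the averages of the responses and of the design points. Flag $x$ if
$$|\bar Y^O_{x+1}-2\bar Y^O_x+\bar Y^O_{x-1}|>\delta/4 .$$
Join flagged indices that differ by at most 2 into groups. Let $\widehat J$ be the number of groups and $x_j$ the smallest index in the $j$th group.

Let $q_j$ be the line through the points $(c_x^O,\bar Y_x^O)$ with $x=x_j-3$ and $x=x_j-2$, and put $\widetilde\delta_j=\bar Y^O_{x_j+2}-q_j(c^O_{x_j+2})$. Let $\widetilde t_j$ minimize
$$t\mapsto\operatorname{sgn}(\widetilde\delta_j)\sum_{t_i\le t}\{Y_i-q_j(t_i)-\widetilde\delta_j/2\}, \tag{3}$$
where $t$ and $t_i$ range over the odd design points in $G_{x_j-2}\cup\dots\cup G_{x_j+2}$. Lemma 2 shows that, with high probability, $\widehat J=J^*$ and $|\widetilde t_j-t_j^*|\le W$ for all $j$.

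### 3.2 The case $h_0\ge W$

Here the uncertain region can be skipped. Put $w=\min(h_0,\Delta/10)$. Average the responses and the design points of $\mathcal Z^E$ over each of
$$(\widetilde t_j-3w,\widetilde t_j-2w],\qquad(\widetilde t_j-2w,\widetilde t_j-w],\qquad(\widetilde t_j+w,\widetilde t_j+2w].$$
This gives three points in the plane. Let $\widehat\delta_j$ be the signed height of the third above the line through the first two.

### 3.3 The case $h_0<W$

Now put $w=\max(h_0,h_1)<W$. We need a bias of order $w^2$, although $w$ may be far smaller than the localization error. We first estimate the *squared* magnitude.

Fix $j$ and a scale $u\in[w,2L\lambda^6]$, and let $\theta=\min(1,u/L)$. Partition the line into consecutive half-open intervals $I_x$, $x\in\mathbb Z$, of lengths
$$u_x=u(1+\theta)^{|x|},$$
with $I_0$ centered at $\widetilde t_j$. Let $\mathcal X$ be the set of $x$ for which $I_x\cup I_{x+1}$ meets $[\widetilde t_j-W,\widetilde t_j+W]$.

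For $1\le k\le K:=\lceil\lambda\rceil$, split $\mathcal Z^E$ into $2k$ folds according to the residue of $i$ modulo $4k$, and arrange them in $k$ disjoint pairs. Consider the $l$th pair. Let $(c_x,\bar Y_x)$ and $(c_x',\bar Y_x')$ be the averages of the design points and responses over $I_x$ in its two folds. Define
$$A_x=\bar Y_{x+1}-\bar Y_x-\frac{c_{x+1}-c_x}{c_{x+4}-c_{x+3}}(\bar Y_{x+4}-\bar Y_{x+3}),$$
$$B_x=\bar Y'_{x+2}-\bar Y'_{x-1}-\frac{c'_{x+2}-c'_{x-1}}{c'_{x-1}-c'_{x-2}}(\bar Y'_{x-1}-\bar Y'_{x-2}),$$
and
$$Q_{kl}(u)=\sum_{x\in\mathcal X}A_xB_x .$$
For noiseless data consisting of a line and one step, $Q_{kl}(u)$ equals the squared magnitude exactly, wherever the step lies within distance $W$ of $\widetilde t_j$. Letting the intervals grow away from $\widetilde t_j$ avoids a logarithmic loss in the variance.

Taking a square root would create a bias that accumulates over the jumps. We instead estimate the terms of the expansion
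$$\delta_j^*=\widetilde\delta_j\sum_{k\ge0}\binom{1/2}{k}\zeta^k,\qquad \zeta=(\delta_j^*/\widetilde\delta_j)^2-1 .$$
Let $m$ be the smallest integer with $2^mw\ge L\lambda^6$, and put $w_i=2^{m-i}w$. Define
$$D_{kl,0}=\frac{Q_{kl}(w_0)}{\widetilde\delta_j^2}-1,\qquad D_{kl,i}=\frac{Q_{kl}(w_i)-Q_{kl}(w_{i-1})}{\widetilde\delta_j^2}\quad(1\le i\le m),$$
and set
$$P_k=\sum_{\substack{i_1,\dots,i_k\ge0\\ i_1+\dots+i_k\le m}}\ \prod_{l=1}^kD_{kl,i_l},\qquad \widehat\delta_j=\widetilde\delta_j\Big\{1+\sum_{k=1}^K\binom{1/2}{k}P_k\Big\}. \tag{4}$$
The constraint on $i_1+\dots+i_k$ removes products of several fine-scale increments, which have small means and large variances. Each $P_k$ can be computed by $k-1$ convolutions.

### 3.4 The final estimates and their rate

Put $\widehat T=\sum_{j\le\widehat J}\widehat\delta_j$. To estimate $f_C$, divide $(0,1]$ into intervals of length $b=1/\lceil\max(n^{1/5},10/\Delta)\rceil$, and discard those meeting some $[\widetilde t_j-W,\widetilde t_j+W]$. In each remaining interval, average the design points and the corrected responses $Y_i-\sum_j\widehat\delta_j\mathbb I(t_i>\widetilde t_j)$. Let $\widehat f_C$ interpolate the resulting points linearly, with linear extension at both ends.

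**Theorem 2.** *Suppose that Assumptions A.1–A.3 and A.4(b) hold; the last requires $\delta\le1$ and (2). There is $C>0$ such that, for all large $n$ and all $z>0$,*
$$\sup_{f\in\mathcal F}\Pr\Big(\widehat J\ne J^*\ \text{ or }\ |\widehat T-T|+\|\widehat f_C-f_C\|_{L_2}>z\rho\Big)\le\frac Cz+\frac6n .$$
*If the locations are known, the same bound can be achieved with $\rho_0$ in place of $\rho$.*

**Corollary 1.** *Under the conditions of Theorem 2, the minimax rate in probability for $T$, and for $f_C$ in $L_2$, is $\rho$ with unknown locations and $\rho_0$ with known locations. Moreover,*
$$\frac{\rho}{\rho_0}\asymp1+\Big(\frac{n^{-2/5}J^{1/10}}{\delta}\Big)^{8/7}.$$
*Hence the oracle rate is attainable if and only if $\delta\gtrsim n^{-2/5}J^{1/10}$.*

For example, take $J\le n^{1/5}$, $\Delta=1/(8J)$ and $\delta=n^{-2/5}\lambda^4$. The oracle rate is $J^{3/5}n^{-2/5}$, while $\rho_1=J^{5/7}n^{-2/5}\lambda^{-32/7}$. The oracle property therefore fails whenever $J$ grows like a positive power of $n$, however small.

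## 4 Concluding Remarks

Conditions that suffice for counting jumps do not suffice for removing them at the oracle rate. The latter requires the localization error $L$ to be at most of the order of $h_0$, and $h_0$ shrinks as more magnitudes are added up.

The results concern rates, and we make no claim about performance at moderate sample sizes. The ratio $\rho/\rho_0$ is at most of order $n^{4/175}$. The estimator uses $J$, $\delta$, $\Delta$ and the noise level, and we have not studied a data-driven choice of these inputs. Theorem 1 needs no logarithmic margin, but Theorem 2 needs (2); whether $\rho$ is attainable under the weaker logarithmic condition of WZQ remains open. Finally, WZQ allow the derivatives of $f$ to change at the jumps. The lower bound applies to that larger class as well, but the upper bound is proved only for $f_C$ twice differentiable throughout $[0,1]$.

## Appendix

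Below, $A\lesssim B$ and $A=O(B)$ mean $|A|\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The constants, and the meaning of "large $n$", depend only on $M$ and $c_\Delta$. For vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

## A Assumptions

The quantities $J$, $\delta$ and $\Delta$ may depend on $n$.

**Assumption A.1** (*Noises*)**.** The $\varepsilon_i$ are i.i.d. $N(0,1)$.

**Assumption A.2** (*Smoothness*)**.** The function $f_C$ is twice differentiable on $[0,1]$ with $|f_C''|\le M$, for a fixed $M>0$.

**Assumption A.3** (*Jump distance*)**.** For a fixed $c_\Delta>0$, we have $c_\Delta\min(J^{-1},h_0)\le\Delta\le1/(8J)$.

**Assumption A.4** (*Jump magnitudes*)**.** We have $\delta\le1$ and, as specified in each result,

(a) $\delta\ge n^{-2/5}$ and $n\delta^2\ge J$; or

(b) $\delta\ge n^{-2/5}\lambda^4$ and $n\Delta\delta^2\ge\lambda^7$.

A known variance $\sigma^2$ is reduced to Assumption A.1 by dividing the data by $\sigma$. No upper bound is imposed on $|f_C'|$ or on $|\delta_j^*|$. The lower limit in Assumption A.3 keeps $\Delta$ out of the rate, because it gives
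$$\{J/(n\Delta)\}^{1/2}\lesssim\rho_0. \tag{A.1}$$
Part (b) of Assumption A.4 implies part (a). Together with Assumption A.3, it gives
$$1/n\le L\le\Delta\lambda^{-7},\qquad L\le n^{-1/5}\lambda^{-8},\qquad L^2\le\delta\lambda^{-20},\qquad J\le n,\qquad nh_0\ge n^{3/5}. \tag{A.2}$$
In particular, Assumptions S.3, S.4 and S.6(b) of WZQ hold with the bandwidth $L\lambda^6$. The curves used for Theorem 1 also satisfy their Assumptions S.5 and S.6(a).

## B Proofs

### B.1 Proof of Theorem 1

We begin with a lemma about a single jump. Let $1\le p\le\ell$ be integers. Vectors are indexed by a finite set of integers containing $\{1-p,\dots,\ell+p\}$. Put $H_u(i)=\mathbb I(i>u)$ and $\psi_u(i)=\psi(i-u)$.

**Lemma 1.** *Suppose that $\delta^2\ell\le1$, that $\psi$ is supported on $\{1-p,\dots,p\}$, that $\sum_i\psi(i)=0$, and that $|\psi|\le a\le\delta$. Let $U$ be uniform on $\{1,\dots,\ell\}$ and let $\varepsilon$ be an independent standard normal vector. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $\delta H_U+\varepsilon$ and $\delta H_U+\psi_U+\varepsilon$. Then, for an absolute constant $C$,*
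$$\chi^2(\mathbb P_1\|\mathbb P_0)\le Ca^2p^3/\ell^2 .$$

*Proof.* Let $\bar H=\mathbb EH_U$ and $\beta_u=\delta(H_u-\bar H)$. The vector $\beta_u$ has at most $\ell$ nonzero entries, each bounded by $\delta$, so $\|\beta_u\|\le1$.

Subtract $\delta\bar H$ from the observation. Let $\Lambda_0$ and $\Lambda_1$ be the resulting densities with respect to the standard normal law. Since $\mathbb E\beta_U=0$, Jensen's inequality gives
$$\Lambda_0(\xi)=\mathbb E\exp\{\langle\beta_U,\xi\rangle-\|\beta_U\|^2/2\}\ge e^{-1/2}.$$
Let $V$ be an independent copy of $U$, and write
$$\kappa(u,v)=\langle\beta_u,\beta_v\rangle,\qquad x=\langle\psi_U,\beta_V\rangle,\qquad y=\langle\beta_U,\psi_V\rangle,\qquad z=\langle\psi_U,\psi_V\rangle.$$
Integrating $(\Lambda_1-\Lambda_0)^2$ against the standard normal law yields
$$\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{1/2}\,\mathbb E\big[e^{\kappa(U,V)}(e^{x+y+z}-e^x-e^y+1)\big].$$
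Here $|\kappa|\le1$, and
$$e^{x+y+z}-e^x-e^y+1=(e^x-1)(e^y-1)+\{e^{x+y}(e^z-1)-z\}+z. \tag{B.1}$$

Because $\psi$ sums to zero, $\langle\psi_u,H_v\rangle=0$ when $|u-v|\ge p$. Since $\bar H$ is $(1/\ell)$-Lipschitz, we also have $|\langle\psi_u,\bar H\rangle|\le2ap^2/\ell$. With $N=\mathbb I(|U-V|<2p)$, it follows that
$$|x|,|y|\le2\delta ap\,(N+p/\ell),\qquad |z|\le2a^2pN,\qquad \mathbb EN\le4p/\ell .$$
As $\delta ap\le\delta^2\ell\le1$, the variables $x,y,z$ are bounded by 4. The first two terms of (B.1) are therefore $O(x^2+y^2+z^2)$. Using $a\le\delta$, their contribution is at most
$$C\delta^2a^2p^2\cdot p/\ell\le Ca^2p^3/\ell^2 .$$

The third term needs cancellation. Write $z=r(V-U)$, where $r(d)=\sum_i\psi(i)\psi(i-d)$. Then $r$ is supported on $|d|<2p$, and
$$\sum_dr(d)=0,\qquad\sum_d|r(d)|\le4a^2p^2.$$
Also $|\kappa(u,v)-\kappa(u,u)|\le\delta^2|u-v|\le|u-v|/\ell$. If $2p\le u\le\ell-2p$, we may subtract $e^{\kappa(u,u)}$ inside the sum to obtain
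$$\Big|\sum_{v=1}^\ell e^{\kappa(u,v)}r(v-u)\Big|\le Ca^2p^3/\ell .$$
For each of the at most $4p$ other values of $u$, this sum is at most $Ca^2p^2$. Summing over $u$ and dividing by $\ell^2$ gives $|\mathbb E(e^{\kappa(U,V)}z)|\le Ca^2p^3/\ell^2$. □

**Proof of Theorem 1**

Each construction below consists of two priors on $\mathcal F$, both with $J$ jumps. Under the first, $f_C=0$ and all magnitudes equal $\delta$. Under the second, all magnitudes equal $\delta+a$ with $0<a\le\delta$, and on some fixed interval $f_C$ is a nonrandom function of $L_2$-norm at least $Ja/2$.

If the $\chi^2$-divergence between the two laws of the data is at most 1, their total variation distance is at most $1/2$. Every test then errs with probability at least $1/4$ under one of the priors. An estimate of $T$ or $f_C$ with error below $Ja/4$ identifies the prior. Each construction thus gives the required inequalities with $Ja/4$ in place of $c\rho$. Throughout, $c_0\in(0,1]$ is a sufficiently small constant.

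*Step 1: the term $Jn^{-1/2}$.* Put $t_j^*=j/(J+1)$ and $a=c_0n^{-1/2}$. Under the second prior take $f_C(t)=-(J+1)at$. The two curves differ by at most $a$ everywhere, so $\chi^2\le e^{na^2}-1\le1$.

If $J>n^{1/4}$, then $Jh_0^2\le Jn^{-1/2}$ and $L\le1/J\le h_0$. Hence $\rho\lesssim Jn^{-1/2}$ and the proof is complete. From now on let $J\le n^{1/4}$, so that $n^{-1/4}\le h_0\le1/J$.

*Step 2: ramps.* Fix a twice continuously differentiable $R:\mathbb R\to[0,1]$ with $R=0$ on $(-\infty,-1]$ and $R(-x)=1-R(x)$. Divide $(0,1/2]$ into $J$ equal cells, and let $n_j=\lfloor n(j-1/2)/(2J)\rfloor$. For integers $1\le p\le n/(32J)$ and $0\le U_j\le n/(32J)$, put
$$t_j^*=(n_j+U_j+1/2)/n,\qquad a=c_0(p/n)^2 .$$
Under the second prior take
$$f_C(t)=-a\sum_{j=1}^JR\{n(t-t_j^*)/p\}.$$
For large $n$, the $j$th ramp varies only within distance $1/(8J)$ of the center of the $j$th cell. The distance constraint therefore holds, $|f_C''|\le c_0\sup|R''|\le M$, and $f_C=-Ja$ on $[1/2,1]$.

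Shift the indices in the $j$th cell by $n_j$. The two mean vectors there are $(j-1)\delta+\delta H_{U_j}$ and $(j-1)\delta+\delta H_{U_j}+\psi_{U_j}$, where
$$\psi(i)=a\big[\mathbb I(i>0)-R\{(i-1/2)/p\}\big].$$
This $\psi$ is supported on $\{1-p,\dots,p\}$ and bounded by $a$. It sums to zero because $\psi(1-i)=-\psi(i)$. On $(1/2,1]$ the two curves coincide.

*Step 3: the term $Jh_0^2$.* Take $U_j=0$ and $p=\lfloor nh_0/32\rfloor$. Then $a\le h_0^2\le\delta$. The squared distance between the two mean vectors is at most $2Jpa^2\le c_0^2nJh_0^5=c_0^2$, so $\chi^2\le1$. The locations in Steps 1 and 3 are fixed, which proves the assertion for known locations.

*Step 4: the term $\rho_1$.* If $L\le h_0$, then $\rho_1\le Jh_0^2$ and Step 3 suffices. Otherwise $h_0\le h_1\le L\le1/J$. Take
$$p=\lfloor nh_1/32\rfloor,\qquad\ell=\lfloor nL/32\rfloor,$$
and let the $U_j$ be independent and uniform on $\{1,\dots,\ell\}$ under both priors. Then $1\le p\le\ell$ and $\delta^2\ell\le1$. Moreover $a\le L^2\le\delta$, since $\delta\ge n^{-2/5}$.

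By Lemma 1, the divergence in each cell is at most
$$Cc_0^2\,nh_1^7/L^2=Cc_0^2\,nh_0^5=Cc_0^2/J.$$
The cells are independent, so the total divergence is at most $(1+Cc_0^2/J)^J-1\le1$. Finally, $Ja\gtrsim Jh_1^2=\rho_1$. Choosing the construction that corresponds to the largest term of $\rho$ completes the proof. □

### B.2 Proof of Theorem 2

The conditions of Theorem 2 are in force, $f\in\mathcal F$, and $n$ is large. We need three lemmas. Write $Z_j=1+|\widetilde t_j-t_j^*|/L$.

**Lemma 2.** *There is an event $\mathcal E$, determined by $\mathcal Z^O$ and of probability at least $1-6/n$, on which $\widehat J=J^*$ and, for all $j$,*
$$|\widetilde\delta_j-\delta_j^*|\lesssim\delta\lambda^{-5/2},\qquad Z_j\le130\lambda.$$
*Moreover, $\mathbb E\{Z_j^2\,\mathbb I(\mathcal E)\}\lesssim1$.*

*Proof.* We have $L\lambda^6\le h\le2L\lambda^6$. By (A.2), $h\le2\Delta/\lambda$ and $h^2\le4\delta\lambda^{-8}$. Each block contains $nh/2$ odd design points, and the $c_x^O$ are equally spaced. By a union bound, with probability at least $1-2/n$ all block averages of the errors are at most $3\delta\lambda^{-5/2}$ in absolute value. We work on this event.

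The errors and $f_C$ contribute $O(\delta\lambda^{-5/2})$ to each second difference. Suppose that $t_j^*\in G_y$, and let $\pi$ be the fraction of the odd design points in $G_y$ that exceed $t_j^*$. This jump contributes
$$\delta_j^*\pi,\qquad\delta_j^*(1-2\pi),\qquad\delta_j^*(\pi-1)$$
at $x=y-1,y,y+1$, and nothing elsewhere. One of these has absolute value at least $\delta/2$. Hence there is exactly one group for each jump, there are no other groups, and $|x_j-y|\le1$.

The two blocks defining $q_j$ lie to the left of $G_y$, and $G_{x_j+2}$ lies to its right. Taylor's formula gives
$$|f(t)-\delta_j^*\mathbb I(t>t_j^*)-q_j(t)|\lesssim\delta\lambda^{-5/2}\quad\text{on }G_{x_j-2}\cup\dots\cup G_{x_j+2},$$
and the bound for $\widetilde\delta_j$ follows. Consequently, the signed summand in (3) is at least $\operatorname{sgn}(\delta_j^*)\varepsilon_i+\delta/4$ when $t_i>t_j^*$, and at most $\operatorname{sgn}(\delta_j^*)\varepsilon_i-\delta/4$ otherwise.

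Let $R_j$ be the largest $r\ge0$ such that the sum of the errors at the first $r$ odd points above $t_j^*$, or at the last $r$ odd points not above $t_j^*$, has absolute value at least $r\delta/4$. Compare (3) at its minimizer with its value at the last odd point not above $t_j^*$. This gives $|\widetilde t_j-t_j^*|\le2(R_j+1)/n$, and so $Z_j\le3+2\delta^2R_j$.

For a standard Gaussian random walk $S_k$, apply the maximal inequality to the martingales $\exp(\pm\delta S_k/4-k\delta^2/32)$. It yields, unconditionally,
$$\Pr(R_j\ge r)\le4\exp(-r\delta^2/32).$$
Thus $\mathbb E(\delta^2R_j)^2\lesssim1$, and $\max_j\delta^2R_j\le64\lambda$ with probability at least $1-4J/n^2$. Let $\mathcal E$ be the intersection of this event with the first one. □

In the next two lemmas $h_0<W$. Expectations and variances are conditional on $\mathcal Z^O$, and $\mathcal E$ is assumed to occur. Define the decreasing function
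$$s(u)=(nu)^{-1/2}(1+L/u).$$

**Lemma 3.** *Uniformly in $j$, in $l\le k\le K$ and in $u\in[w,2L\lambda^6]$, the statistic $Q_{kl}(u)$ uses only observations within $O(L\lambda^6)$ of $t_j^*$, and*
$$|\mathbb EQ_{kl}(u)-(\delta_j^*)^2|\lesssim|\delta_j^*|Z_j^2u^2,\qquad \operatorname{Var}^{1/2}\{Q_{kl}(u)\}\lesssim k|\delta_j^*|\,s(u).$$

*Proof.* For $t\in I_x$ we have $|t-\widetilde t_j|\ge\frac12\sum_{0\le i<|x|}u_i=(u_x-u)/(2\theta)$. Hence
$$u_x\le u+2\theta|t-\widetilde t_j|. \tag{B.2}$$
Neighboring lengths differ by a factor of at most 2, so $u_x\lesssim u+\theta W$ on $\mathcal X$. This proves the first assertion. By (A.2), the intervals used contain no other jump.

Summing geometric series gives
$$\sum_{x\in\mathcal X}u_x^{-2}\lesssim\frac1{\theta u^2},\qquad \sum_{x\in\mathcal X}u_x^4\lesssim\frac{(u+\theta W)^4}{\theta}\lesssim u^2L^2\lambda^{12}\le\delta u^2. \tag{B.3}$$
For the middle inequality, $(u+\theta W)^4/\theta$ is $O(Lu^3\lambda^4)$ when $u\le L$, and $O(u^4+L^4\lambda^4)$ when $u>L$.

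Each fold has spacing $4k/n$, while $nu\ge nh_0\ge n^{3/5}$. Thus $I_x$ contains a number of order $nu_x/k$ of points from each fold, and the ratios in $A_x$ and $B_x$ are bounded. Both contrasts vanish on affine functions. Let $\alpha_x$ and $\gamma_x$ be the values of $A_x$ and $B_x$ on the unit step $\mathbb I(t>t_j^*)$. Then
$$\mathbb EA_x=\delta_j^*\alpha_x+O(u_x^2),\qquad \mathbb EB_x=\delta_j^*\gamma_x+O(u_x^2),\qquad \operatorname{Var}A_x,\ \operatorname{Var}B_x\lesssim\frac{k}{nu_x}. \tag{B.4}$$

Let $t_j^*\in I_y$. Then $y-1,y\in\mathcal X$, and $u_y\le2uZ_j$ by (B.2). In either fold, the average of the unit step over $I_x$ is 0 for $x<y$ and 1 for $x>y$. Let $\pi$ be its average over $I_y$ in the first fold. The numbers $\alpha_x$ and $\gamma_x$ are bounded and vanish for $|x-y|>4$. More precisely:

- $\alpha_x=0$ unless $x\in\{y-4,y-3,y-1,y\}$;
- $\gamma_{y-4}=\gamma_{y-3}=0$;
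- $\alpha_{y-1}=\pi$, $\alpha_y=1-\pi$, and $\gamma_{y-1}=\gamma_y=1$.

Therefore $\sum_{x\in\mathcal X}\alpha_x\gamma_x=1$. By independence of the two folds,
$$\mathbb EQ_{kl}(u)=(\delta_j^*)^2+O(|\delta_j^*|u_y^2)+O\Big(\sum_{x\in\mathcal X}u_x^4\Big),$$
and the bias bound follows from (B.3).

The products $A_xB_x$ and $A_{x'}B_{x'}$ are independent when $|x-x'|>4$. Hence $\operatorname{Var}Q_{kl}(u)\le9\sum_x\operatorname{Var}(A_xB_x)$. By (B.3), (B.4) and $u^2\le\delta$,
$$\operatorname{Var}Q_{kl}(u)\lesssim\sum_{x\in\mathcal X}\Big[\frac{k^2}{n^2u_x^2}+\frac{k}{nu_x}\big\{(\delta_j^*)^2\mathbb I(|x-y|\le4)+u_x^4\big\}\Big]\lesssim\frac{k^2}{\theta n^2u^2}+\frac{k(\delta_j^*)^2}{nu}.$$
Since $1/n\le L(\delta_j^*)^2$ and $L/(\theta u)\le1+L^2/u^2$, the right side is $O\{k^2(\delta_j^*)^2s(u)^2\}$. □

**Lemma 4.** *The estimator (4) satisfies $|\mathbb E\widehat\delta_j-\delta_j^*|\lesssim Z_j^2w^2$ and $\operatorname{Var}\widehat\delta_j\lesssim s(w)^2$.*

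*Proof.* Write $d=|\delta_j^*|\ge\delta$. By Lemma 2, $\widetilde\delta_j$ has the sign of $\delta_j^*$, $|\widetilde\delta_j|\asymp d$, and $|\zeta|\lesssim(\delta/d)\lambda^{-5/2}$. The binomial expansion in Section 3.3 is therefore valid. Its coefficients are bounded by 1, and its terms with $k>K$ contribute at most $C\delta(C\lambda^{-5/2})^K\le n^{-2}\le w^2$. Note also that $1\le m\lesssim\lambda$ and $L\lambda^6\le w_0<2L\lambda^6$.

*Bias.* Fix $k$. Put $\mu_{l,i}=\mathbb ED_{kl,i}$ for $0\le i\le m$, and
$$\mu_{l,m+1}=\{(\delta_j^*)^2-\mathbb EQ_{kl}(w)\}/\widetilde\delta_j^2 .$$
Then $\sum_{i=0}^{m+1}\mu_{l,i}=\zeta$ for every $l$. Lemma 3 gives
$$|\mu_{l,i}|\lesssim4^{-i}Z_j^2w_0^2/d\qquad(1\le i\le m+1), \tag{B.5}$$
and $|\mu_{l,0}-\zeta|\lesssim Z_j^2w_0^2/d$. By (A.2) and Lemma 2, $Z_j^2w_0^2\lesssim\delta\lambda^{-6}$. Hence
$$|\mu_{l,i}|\lesssim4^{-i}(\delta/d)\lambda^{-5/2}\qquad(0\le i\le m+1). \tag{B.6}$$

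The $k$ pairs of folds are independent, so
$$\zeta^k-\mathbb EP_k=\sum_{\substack{0\le i_1,\dots,i_k\le m+1\\ i_1+\dots+i_k>m}}\ \prod_{l=1}^k\mu_{l,i_l}.$$
Each product has an index $i_l\ge1$. Apply (B.5) to that factor and (B.6) to the others. As $4^{-m}w_0^2=w^2$, the product is at most $C(Z_j^2w^2/d)(C\lambda^{-5/2})^{k-1}$ in absolute value.

There is one product when $k=1$, and there are at most $(m+2)^k\le(C\lambda^2)^{k-1}$ when $k\ge2$. Thus
$$|\zeta^k-\mathbb EP_k|\le C(Z_j^2w^2/d)(C\lambda^{-1/2})^{k-1}.$$
Summing over $k$ and multiplying by $|\widetilde\delta_j|$ proves the bias bound.

*Variance.* The first term telescopes to $P_1=Q_{11}(w)/\widetilde\delta_j^2-1$. By Lemma 3, its standard deviation is $O\{s(w)/d\}$.

For $k\ge2$, note that $s(w_i)\ge s(w_0)\asymp\delta\lambda^{-3}$. Lemma 3 and (B.6) then give
$$(\mathbb ED_{kl,i}^2)^{1/2}\le C(k+\lambda^{1/2})\,s(w_i)/d .$$
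The function $\varphi(i)=s(w_i)/s(w_0)$ is a convex combination of $2^{i/2}$ and $2^{3i/2}$. It is increasing and log-convex with $\varphi(0)=1$, so $\varphi(i)\varphi(i')\le\varphi(i+i')$. Whenever $i_1+\dots+i_k\le m$, we therefore have
$$\prod_{l=1}^ks(w_{i_l})\le s(w_0)^{k-1}s(w).$$
There are at most $(m+1)^k$ such tuples. Independence of the factors and Minkowski's inequality yield
$$(\mathbb EP_k^2)^{1/2}\le\{C\lambda(k+\lambda^{1/2})\}^k\,\lambda^{-3(k-1)}\,s(w)/d .$$
The coefficient of $s(w)/d$ is $O(1)$ for $k=2$, and at most $C^k\lambda^{3-k}$ for $3\le k\le K$. These coefficients have a bounded sum. A further application of Minkowski's inequality in (4) proves the variance bound. □

**Proof of Theorem 2**

On $\mathcal E$, put
$$\Gamma=\max_{0\le r\le J^*}\Big|\sum_{j\le r}(\widehat\delta_j-\delta_j^*)\Big|,$$
so that $|\widehat T-T|\le\Gamma$. In both cases of Section 3, the $\widehat\delta_j$ use disjoint parts of $\mathcal Z^E$. They are therefore independent given $\mathcal Z^O$, and Doob's inequality gives
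$$\mathbb E(\Gamma\mid\mathcal Z^O)\le\sum_j\big|\mathbb E(\widehat\delta_j\mid\mathcal Z^O)-\delta_j^*\big|+2\Big\{\sum_j\operatorname{Var}(\widehat\delta_j\mid\mathcal Z^O)\Big\}^{1/2}. \tag{B.7}$$

First suppose that $h_0\ge W$, so that $W\le w\le\Delta/10$. The first two intervals in Section 3.2 lie to the left of $t_j^*$, the third lies to its right, and no other jump intervenes. The contrast $\widehat\delta_j$ vanishes on affine functions and equals one on the unit step at $t_j^*$. Its coefficients on the three averages are bounded, because $nw\to\infty$. Its conditional bias is thus $O(w^2)$ and its conditional variance is $O\{1/(nw)\}$. By (B.7) and (A.1),
$$\mathbb E\{\Gamma\,\mathbb I(\mathcal E)\}\lesssim Jh_0^2+\{J/(nh_0)\}^{1/2}+\{J/(n\Delta)\}^{1/2}\lesssim\rho_0. \tag{B.8}$$

Next suppose that $h_0<W$, so that $w=\max(h_0,h_1)$. The identities $1/n=Jh_0^5$ and $L^2/n=Jh_1^7$ give
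$$s(w)^2\le\frac{2Jh_0^5}{w}+\frac{2Jh_1^7}{w^3}\le4Jw^4 .$$
By (B.7) and Lemmas 2 and 4,
$$\mathbb E\{\Gamma\,\mathbb I(\mathcal E)\}\lesssim w^2\sum_j\mathbb E\{Z_j^2\,\mathbb I(\mathcal E)\}+J^{1/2}s(w)\lesssim Jw^2\le\rho .$$

We now turn to $\widehat f_C$. By (A.2), $W/b\to0$ and $nb\to\infty$, while $b\le\Delta/10$. On $\mathcal E$, at most two consecutive intervals are discarded, and the first two and last two are retained. On a retained interval, $\mathbb I(t>\widetilde t_j)=\mathbb I(t>t_j^*)$ for every $j$. The corrected responses there differ from $f_C(t_i)+\varepsilon_i$ by at most $\Gamma$.

Each $\widehat f_C(t)$ is a combination, with bounded coefficients, of two averages taken within $O(b)$ of $t$, and this combination reproduces affine functions. Let $\bar\varepsilon_x$ denote the average error in the $x$th of all $1/b$ intervals. Then
$$\|\widehat f_C-f_C\|_{L_2}\lesssim b^2+\Gamma+\Big(b\sum_x\bar\varepsilon_x^2\Big)^{1/2}\quad\text{on }\mathcal E.$$
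The last term has expectation $O\{(nb)^{-1/2}\}$. By (A.1),
$$b^2+(nb)^{-1/2}\lesssim n^{-2/5}+(n\Delta)^{-1/2}\lesssim\rho_0 .$$
Markov's inequality and $\Pr(\mathcal E^c)\le6/n$ prove the first assertion.

If the locations are known, set $\widetilde t_j=t_j^*$, replace $W$ by zero, and use Section 3.2. We still have $nw\to\infty$ by (A.2). Hence (B.8) and the argument for $\widehat f_C$ apply with no exceptional event, and give the rate $\rho_0$. □

### B.3 Proof of Corollary 1

The two rates follow from Theorems 1 and 2. For their ratio, note that
$$\frac{\rho_1}{Jh_0^2}=\Big(\frac{L}{h_0}\Big)^{4/7}=\Big(\frac{n^{-2/5}J^{1/10}}{\delta}\Big)^{8/7}.$$
If $L\le h_0$, both sides of the claimed relation are of order one. If $L>h_0$, then $h_0<1/J$. This means that $J<n^{1/4}$, so $\rho_0\asymp Jh_0^2$, and the relation follows from the display. □
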